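# Soft Landing in Optimal Liquidation with Control-dependent Terminal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how an optimal liquidation ends when payoffs stop at the first time $\tau$ at which the inventory is zero. We assume execution costs of power $p>1$, a uniformly elliptic market factor, and a smooth nondegenerate boundary for the optimal stopping problem obtained at zero inventory. If liquidation before the horizon has positive probability, it happens in exactly two ways, each with positive probability. Either the last share is sold at the speed given by the classical transversality condition, or that condition fails and the inventory vanishes exactly on the stopping boundary, like $(\tau-t)^{2p-1+o(1)}$. Counted up to a date $t_1$ before the horizon with $\mathbb P(\tau<t_1)>0$, the mean time spent on the last $\varepsilon$ shares has exact order $\varepsilon^{1/(16p-8)}|\log\varepsilon|^{-3/2}$. For quadratic costs the exponent is $1/24$ in every dimension. If, in addition, the stopping value separates quadratically from its obstacle, the two limits assumed in the maximum principle of Cesari and Zheng cannot both be finite.

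## 1 Introduction

In deterministic control with a free terminal time, the end of an optimal path is described by a transversality condition: the Hamiltonian vanishes there. For example, an agent who pays $\pi^2/2$ per unit time for selling at speed $\pi$, and a fee $k>0$ while the position is open, sells the last share at speed $\sqrt{2k}$ if the deadline does not bind. The inventory reaches zero transversally, so a perturbation of size $\theta$ moves the terminal time by $O(\theta)$.

Cesari and Zheng [4] study a stochastic version, in which the payoffs depend on an uncontrolled diffusion. Their stochastic maximum principle (SMP) compares the optimal liquidation time $\tau$ with the time $\tau^\theta$ produced by a spike variation of length $\theta$. It assumes that two payoffs accumulated between these times have finite limits $\bar f$ and $\bar g$ after division by $\theta$. The existence of these limits is left open. They also observe, with a prescribed deterministic control, that $(\tau-\tau^\theta)/\theta$ can diverge. Both points lead to a question about the optimal strategy itself: *how long does it take to sell the last $\varepsilon$ shares?*

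Several earlier works are related. Schied [13] and Ankirchner et al. [1] solve liquidation problems with power costs and a fixed deadline. Popier [11], Kruse and Popier [9] and Samuel et al. [12] treat the associated singular backward equations when the deadline is a prescribed exit time. Brunovský et al. [3] let the strategy determine the terminal time. Their payoffs vanish with the position and the speed, so the zero terminal speed they find agrees with transversality. In Karatzas et al. [8] and Moriarty and Rodosthenous [10], stopping is a decision separate from the use of fuel. Cordoni and Di Persio [6] study an SMP with hitting times. Yang [16] and Shi and Yang [14] study terminal times defined through a mean of the state, and [16] has deterministic examples with divergent difference quotients. None of these works describes the end of an optimal path in the model of [4].

We answer the question for power costs, when the stopping problem at zero inventory has a smooth nondegenerate boundary. Theorem 2.2 shows that, besides the classical ending, there is a *soft landing* at zero speed on that boundary, although the effective fee there is strictly positive. Theorem 2.3, the main result, gives matching upper and lower bounds for the mean time spent on the last $\varepsilon$ shares, away from the horizon. For quadratic costs, an upward spike variation therefore moves the terminal time by order $\theta$ on classical paths and by $\theta^{1/3+o(1)}$ on soft landings. Away from the horizon, it moves it by order $\theta^{1/24}|\log\theta|^{-3/2}$ in mean.

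Section 2 gives the model and the results. Section 3 presents an explicit example that satisfies the standing assumptions of [4]. Section 4 contains the proofs, and Section 5 concludes.

## 2 Model setup

Let $(\mathcal F_t)_{t\le T}$ be the augmented filtration of a multidimensional Brownian motion $W$. The market factor takes values in $\mathbb R^n$ and solves
$$dX_t=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x_0 .$$
For a function $\eta$ of $(t,x)$ we write $\eta_t=\eta(t,X_t)$. Conditioning on $\mathcal F_\nu$ is denoted by $\mathbb E_\nu$ and $\mathbb P_\nu$.

Fix $p>1$, $a\ge0$ and $q_0>0$. A control is a progressively measurable $\pi\ge0$ with $\mathbb E\int_0^T\pi_t^p\,dt<\infty$. Its inventory and terminal time are
$$Q^\pi_t=q_0-\int_0^t\pi_s\,ds,\qquad \tau^\pi=T\wedge\inf\{t:Q_t^\pi=0\},$$
and $\pi$ is set to zero from $\tau^\pi$ on. The agent maximizes
$$J(\pi)=\mathbb E\Big[G_{\tau^\pi}-\frac ap\big(Q^\pi_{\tau^\pi}\big)^p-\int_0^{\tau^\pi}\Big(\ell_t+\frac{\eta_t}p\pi_t^p+\frac{\lambda_t}p(Q_t^\pi)^p\Big)dt\Big].\tag{2.1}$$
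In the notation of [4], $f=-\ell-(\eta\pi^p+\lambda q^p)/p$ and $g=G-aq^p/p$. Sale proceeds and residual value at a square integrable martingale price would only add a constant. The function $\ell$ may change sign.

At zero inventory, (2.1) suggests the optimal stopping problem
$$\sup_{\nu\le T}\mathbb E\Big[G_\nu-\int_0^\nu\ell_t\,dt\Big].\tag{2.2}$$

**Assumption 2.1.**

1. The coefficients $\mu,\sigma$ are bounded, continuous and uniformly Lipschitz in $x$, and $\sigma\sigma^\top$ is uniformly positive definite. The functions $G$, $\ell$ and $\lambda\ge0$ are bounded and measurable. Also $\eta\in C_b^{1,2}$ and $\inf\eta>0$.
2. There is $\rho:[0,T)\times\mathbb R^n\to[-\frac13,\frac13]$ such that each $\rho(t,\cdot)$ takes both signs. On every strip $[0,t_1]\times\mathbb R^n$ with $t_1<T$, we have $\rho\in C_b^{1,2}$ and $\big||\sigma^\top\nabla\rho|-1\big|\le C|\rho|$.
3. There are bounded measurable functions $V$ and $k\ge0$ such that $V_t-\int_0^t(\ell_s-k_s)\,ds$ is a continuous martingale. Moreover $V\ge G$, with equality on $\{\rho\le0\}$ and at $t=T$. On $\{\rho>0\}$, $k=0$. On $\{\rho\le0\}$, $k$ is continuous and is bounded away from zero in every such strip.

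Thus $V_0$ is the value of (2.2), and $\tau^*=T\wedge\inf\{t:\rho_t\le0\}$ is an optimal stopping time. The function $\rho$ is a truncated signed distance to the stopping boundary, in units of volatility. We call $k$ the *effective fee*. For smooth $G$ and continuous $\ell$ it is $\ell-\mathcal LG$ on the stopping region, where $\mathcal L$ is the generator of $(t,X_t)$.

For an optimal control $c$, write $Q$ and $\tau$ for its inventory and terminal time. Put
$$\tau_\varepsilon=T\wedge\inf\{t:Q_t\le\varepsilon\},\qquad \alpha=2p-1,\qquad\kappa=\frac1{8\alpha},\qquad\Psi(\varepsilon)=\frac{\varepsilon^{\kappa}}{|\log\varepsilon|^{3/2}} .$$

**Theorem 2.2.** *Let Assumption 2.1 hold. An optimal control exists. Every optimal control has a version that is bounded and continuous on $[0,\tau)$. Almost surely on $\{\tau<T\}$, the limit $c_{\tau-}$ exists and one of the following holds.*

* **(H)** *Hard landing: $\rho_\tau<0$ and $\frac{p-1}p\eta_\tau c_{\tau-}^p=k_\tau$.*
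* **(S)** *Soft landing: $\rho_\tau=0$, $c_{\tau-}=0$ and, as $t\uparrow\tau$,*
$$Q_t=(\tau-t)^{\alpha+o(1)},\qquad c_t=(\tau-t)^{\alpha-1+o(1)} .$$

*Let $0<t_1<T$. If $\mathbb P(\tau<t_1)>0$, which is true for all small $q_0$, then both (H) and (S) occur before $t_1$ with positive probability. Finally, $\tau\ge\tau^*$, and if $\rho_0>0$ then*
$$\mathbb P(\tau\wedge t_1\ne\tau^*\wedge t_1)\le C\,(q_0/\rho_0^2)^{p-1},\tag{2.3}$$
*with $C$ independent of $q_0\le1$.*

The equation in (H) is the classical transversality condition. It fails in (S), because $k_\tau>0$. By (2.3), a small position started in $\{\rho>0\}$ is, with high probability, closed exactly at the optimal stopping time, as far as can be seen by time $t_1$.

**Theorem 2.3.** *Let Assumption 2.1 hold, let $c$ be optimal, and let $t_1<T$ satisfy $\mathbb P(\tau<t_1)>0$. There is $C$ such that, for all small $\varepsilon>0$,*
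$$C^{-1}\Psi(\varepsilon)\le\mathbb E[\tau\wedge t_1-\tau_\varepsilon\wedge t_1]\le C\,\Psi(\varepsilon).$$

We now recall the spike variation of [4], made at time $0$. Let $\bar c>c_0$, let $\theta$ be small, and put $\gamma=\int_0^\theta(\bar c-c_t)\,dt$. The varied control is $\bar c$ on $[0,\theta)$, then $c$ on $[\theta,\tau)$, and then $-\gamma/\theta$. It is used until its own terminal time $\tau^\theta$. Hence
$$\tau^\theta=\tau_\gamma\ \text{ if }\gamma>0,\qquad \tau\le\tau^\theta\le\tau+\theta\ \text{ if }\gamma\le0.\tag{2.4}$$
When $G$ does not depend on $t$, the quantities $\bar g$ and $\bar f$ of [4] are the limits as $\theta\downarrow0$ of
$$\bar g_\theta=\frac1\theta\,\mathbb E[G_\tau-G_{\tau^\theta}],\qquad \bar f_\theta=\frac1\theta\,\mathbb E\int_{\tau^\theta}^{\tau}f(t,\hat c_t,X_t,\hat Q_t)\,dt .$$
The integral is oriented, and $(\hat c,\hat Q)$ is whichever of the two strategies is still running.

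**Corollary 2.4.** *Under the hypotheses of Theorem 2.3, the following hold for every $\bar c>c_0$ as $\theta\downarrow0$.*

1. *On (H), $(\tau-\tau^\theta)/\theta\to(\bar c-c_0)/c_{\tau-}$. On (S), $\tau-\tau^\theta=\theta^{1/\alpha+o(1)}$.*
2. *$\mathbb E|\tau\wedge t_1-\tau^\theta\wedge t_1|$ lies between two positive multiples of $\Psi(\theta)$.*
3. *If also $V-G\ge(\rho^+)^2/C$ on $[0,t_1]\times\mathbb R^n$, then $\bar f_\theta+\bar g_\theta\ge\Psi(\theta)/(C'\theta)\to+\infty$.*

**Remark 2.5.** Here is an informal reading of the exponent. Near the boundary a very small inventory is sold at relative speed $\alpha/\rho^2$, so $\log Q\approx-\alpha\int dt/\rho^2$. For a Brownian motion that stays positive up to a fixed time, this integral exceeds $u$ with probability of order $e^{-u/8}u^{-3/2}$, by the Hartman–Watson law (Yor [17]). Taking $u=|\log\varepsilon|/\alpha$ gives $\Psi$. The proof must also control paths that enter the stopping region and leave it again, so we use barriers instead of this law.

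## 3 Example

Let $X=x_0+W$ be one-dimensional. Put $\chi(x)=\tanh^2(x^+)$ and
$$\ell(t,x)=(T-t)\big(1-\chi(x)\big)\big(1-3\chi(x)\big)-\chi(x),\qquad f=-\tfrac12\pi^2-\ell,\qquad g=0 .$$
An open position costs $T-t$ per unit time when $X\le0$ and earns a reward when $X$ is large. The function $\ell$ is bounded, Lipschitz and $C^1$, so the standing assumptions of [4] hold.

**Proposition 3.1.** *Fix $0<t_1<T$ and let $q_0$ be small. A bounded right-continuous optimal control exists, and every such control has the following properties.*

1. *On $\{\tau<T\}$, either $X_\tau<0$ and $c_{\tau-}=\sqrt{2(T-\tau)}$, or $X_\tau=0$ and $Q_t=(\tau-t)^{3+o(1)}$. Both cases have positive probability.*
2. *$\mathbb E[\tau\wedge t_1-\tau_\varepsilon\wedge t_1]$ has exact order $\varepsilon^{1/24}|\log\varepsilon|^{-3/2}$.*
3. *$\bar f_\theta\to+\infty$ for every $\bar c>c_0$.*

*Proof.* Take $p=2$, $\eta=1$, $a=\lambda=G=0$, and
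$$V=(T-t)\chi(x),\qquad k=(T-t)\mathbf 1_{x\le0},\qquad\rho=\tfrac13\tanh 3x .$$
For $x\neq0$ we have $\frac12\chi''=(1-\chi)(1-3\chi)\mathbf 1_{x>0}$, and so $\mathcal LV=\ell-k$. Itô's formula applies because $\chi'$ is Lipschitz. Also $\rho'=1-9\rho^2$ and $V\ge(T-t)(\rho^+)^2$. Thus Assumption 2.1 and the extra hypothesis in Corollary 2.4 hold, while $\bar g_\theta=0$. ∎

This does not contradict the SMP of [4]. It shows that the hypothesis on $\bar f$ does not follow from the other hypotheses.

**Remark 3.2.** Assumption 2.1 covers two further models.

* Let $X$ be Brownian motion in $\mathbb R^n$, and charge a unit fee while $X$ is outside a smooth bounded domain. Then $V=G=0$, $k=\ell$, and $\rho$ is a smoothly truncated signed distance.
* Let $X$ be a Black–Scholes log price with interest rate $r_0>0$. Take $\ell=0$ and $G=e^{-r_0t}(1-e^x)^+$, so that a put is exercised when the position is closed. Then $V$ is the discounted American put price, and $k=r_0e^{-r_0t}$ on the exercise region $\{x\le x^*(t)\}$ (Jacka [7]). Since $x^*\in C^1[0,T)$ (see Chen and Chadam [5]), we may take $\rho=\frac13\tanh(3(x-x^*(t))/\sigma)$.

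## 4 Proofs of Theorems 2.2 and 2.3

Fix $t_1<T$ and put $t_2=(t_1+T)/2$. Constants may depend on $t_1$ and on the data. In Lemmas 4.2–4.5 they are uniform for $q_0\le1$. An inequality between optional processes that holds at every stopping time holds at all times almost surely, and we use this without comment.

For an inventory $Q$, define the remaining cost
$$\Gamma_\nu(Q)=\int_\nu^T\Big(\frac{\eta_t}p|\dot Q_t|^p+\frac{\lambda_t}pQ_t^p+k_t\mathbf 1_{Q_t>0}\Big)dt+\frac apQ_T^p,\qquad I(Q)=\mathbb E\,\Gamma_0(Q).$$
Optional sampling in Assumption 2.1(3) gives
$$J(\pi)=V_0-I(Q^\pi)-\mathbb E[(V-G)_{\tau^\pi}].\tag{4.1}$$
We first study minimizers of $I$. Lemma 4.5 will show that the last term of (4.1) vanishes for them. Existence follows from a lattice argument in the spirit of Topkis [15].

**Lemma 4.1.** *The functional $I$ has a minimizer.*

*Proof.* Suppose that inventory paths converge pointwise and that $\liminf\Gamma_0<\infty$ along them. A subsequence realizing this lower limit converges weakly in $W^{1,p}(0,T)$. Since $k\ge0$ and $\mathbf 1_{q>0}$ is lower semicontinuous, $\Gamma_0$ is lower semicontinuous along the sequence. By Fatou's lemma, $I$ is lower semicontinuous under pointwise convergence.

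Two inventories have equal derivatives almost everywhere on the set where they agree. Hence
$$I(Q\vee Q')+I(Q\wedge Q')=I(Q)+I(Q').$$
Choose $Q^j$ with $I(Q^j)\le\inf I+2^{-j}$. By induction, $I(Q^i\vee\dots\vee Q^j)\le\inf I+2^{1-i}$. Letting $j\to\infty$ and then $i\to\infty$ shows that $\limsup_jQ^j$ is a minimizer. ∎

From now on $Q$ is any minimizer, $c=-\dot Q$, and $\tau$ is its terminal time. If $\tilde Q$ agrees with $Q$ up to a stopping time $\nu$, then
$$\mathbb E_\nu\Gamma_\nu(Q)\le\mathbb E_\nu\Gamma_\nu(\tilde Q).\tag{4.2}$$
Otherwise we could lower $I$ by switching to $\tilde Q$ where (4.2) fails. Let $R$ be the continuous version of
$$R_t=\mathbb E_t\Big[\int_t^T(\eta_sc_s^p+\lambda_sQ_s^p)\,ds+aQ_T^p\Big].$$
Comparison with selling at unit speed gives a constant $C_1$ such that
$$R_\nu/p\le\mathbb E_\nu\Gamma_\nu(Q)\le C_1Q_\nu.\tag{4.3}$$

The next identity is familiar when $k=0$ [1, 13]. It persists here because it can be derived from variations that leave $\tau$ unchanged.

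**Lemma 4.2.** *There is a version of $c$ with*
$$\eta_tc_t^{p-1}Q_t=R_t.\tag{4.4}$$
*It is continuous on $[0,\tau)$ and bounded by a constant $v_+$. The process $Y=\eta c^{p-1}$ is a local supermartingale on $[0,\tau)$, and $c_{\tau-}$ exists.*

*Proof.* Let $\varphi$ be bounded and progressive, with either $\varphi\ge0$ or $|\varphi|Q\le c$. For $0<h<1$, the process $Q_t\exp(-h\int_0^t\varphi_s\,ds)$ is an inventory with the same zero set as $Q$. Differentiating $I$ at $h=0$ and using Fubini's theorem gives
$$\mathbb E\int_0^T\varphi_t\,(\eta_tc_t^{p-1}Q_t-R_t)\,dt\ge0 .$$
So $\eta c^{p-1}Q\ge R$ almost everywhere, with equality where $c>0$. Equality also holds where $c=0$, since $R\ge0$.

Now (4.4) defines a continuous version on $[0,\tau)$, which is bounded by (4.3). By Itô's formula, $Y=R/Q$ has drift $-\lambda Q^{p-1}\le0$. Being nonnegative, it converges as $t\uparrow\tau$. ∎

On $[0,t_2]$ there is a one-dimensional $(\mathcal F_t)$-Brownian motion $B$ such that
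$$d\rho_t=b_t\,dt+\varsigma_t\,dB_t,\qquad|b_t|\le C,\qquad|\varsigma_t-1|\le C|\rho_t|.\tag{4.5}$$
For $\nu\le t_1$ and $\mathcal F_\nu$-measurable $h\le t_2-t_1$, Doob's inequality gives
$$\mathbb E_\nu\sup_{t\le h}|\rho_{\nu+t}-\rho_\nu|^2\le Ch.\tag{4.6}$$
Before $\tau$ we use the scale-free quantities
$$\xi_t=\rho_t/\sqrt{Q_t},\qquad r_t=\rho_t^2c_t/Q_t .$$

**Lemma 4.3.** *Fix $M,N\ge1$ and a stopping time $\nu\le t_1$. Let $q\in(0,1]$ be $\mathcal F_\nu$-measurable with $Mq\le t_2-t_1$, and put $\hat B_u=q^{-1/2}(B_{\nu+qu}-B_\nu)$. On $\{\rho_\nu\le N\sqrt q\}$, with $\mathbb P_\nu$-probability at least $1-C_{M,N}\sqrt q$,*
$$\hat B_u\le-N-1\ \Longrightarrow\ \rho_{\nu+qu}<0\qquad\text{for all }u\le M .$$

*Proof.* If $\rho_\nu\le-q^{1/4}$, then (4.6) shows that $\rho$ stays negative with the required probability. Otherwise $\rho_\nu^2\le N^2\sqrt q$. By (4.5), (4.6) and Doob's inequality,
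$$\mathbb E_\nu\sup_{u\le M}\big|q^{-1/2}(\rho_{\nu+qu}-\rho_\nu)-\hat B_u\big|^2\le C_M(q+\rho_\nu^2).$$
The implication holds whenever this supremum is less than one. ∎

**Lemma 4.4.**

1. *There are $q_1,v_->0$ such that $c_t\ge v_-$ whenever $t\le t_2$, $0<Q_t\le q_1$ and $\xi_t\le1$.*
2. *For each $N\ge1$ there are $\delta_N,q_N'>0$ such that, on $\{\nu\le t_1,\ 0<Q_\nu\le q'_N,\ \xi_\nu\le N\}$,*
$$\mathbb P_\nu(\tau\le\nu+CQ_\nu<T,\ \rho_\tau<0)\ge\delta_N .$$

*Proof.* (1) Since $t_1$ is arbitrary, it suffices to treat a stopping time $\nu\le t_1$ with $\xi_\nu\le1$. Put $q=Q_\nu$. Let $k_->0$ bound $k$ from below on $\{\rho\le0,\ t\le t_2\}$. Choose $M$ so that, with probability at least $7/8$, a Brownian motion spends more than $2C_1/k_-$ units of time below $-2$ before time $M$.

For small $q$, Lemma 4.3 gives $\int_\nu^{\nu+Mq}k_t\,dt>2C_1q$ with conditional probability at least $3/4$. By (4.3), $\int_\nu^\tau k_t\,dt\le2C_1q$ with conditional probability at least $1/2$. Hence $\mathbb P_\nu(\tau\le\nu+Mq)\ge1/4$. On this event Hölder's inequality gives $\int_\nu^\tau c_t^p\,dt\ge M^{1-p}q$. Therefore $R_\nu\ge\frac14(\inf\eta)M^{1-p}q$, and (4.4) proves the claim.

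(2) Put $q=Q_\nu$, $u_0=1/(2v_+)$ and $M=u_0+1/v_-$. A Brownian motion stays below $-N-1$ on $[u_0,M]$ with some probability $2\delta_N>0$. So for small $q$, with conditional probability at least $\delta_N$, $\rho$ is negative on $[\nu+u_0q,\nu+Mq]$. The inventory is at least $q/2$ at the start of this interval. By (1), it is exhausted by the end. ∎

The next lemma identifies the optimal speed near the boundary. Its upper bound is of Keller–Osserman type, as in [9, 11]. The constant $\alpha$ corresponds to the classical boundary rate of large solutions (Bandle and Marcus [2]). No liquidation constraint is imposed at the boundary here, and Lemma 4.4 takes its place in the lower bound.

**Lemma 4.5.** *Let $\beta=\min(1,2p-2)$. Whenever $t\le t_1$, $t<\tau$ and $\rho_t>0$,*
$$\alpha-C(\rho_t+\xi_t^{-1})\le r_t\le\alpha+C\rho_t^\beta.\tag{4.7}$$
*Moreover, $\rho_\tau\le0$ on $\{\tau<T\}$.*

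*Proof.* Put $m=2p-2$, $p'=p/(p-1)$ and $\mathcal N(\psi)=(p-1)\eta(\psi/\eta)^{p'}$. For $\psi\ge0$,
$$\min_{v\ge0}(\eta v^p-p\psi v)=-\mathcal N(\psi),\quad\text{attained at }v=(\psi/\eta)^{1/(p-1)}.\tag{4.8}$$
Let $y=\rho+\delta$ with $\delta\ge0$. Where $\rho\ge0$ and $0<y\le1$, (4.5) gives, uniformly in $\delta$,
$$\begin{aligned}\mathcal L(\eta y^{-m})&=\eta y^{-2p}\,[(p-1)\alpha+O(y)],\\ \mathcal L(\eta y^{1-m})&=\eta y^{1-2p}\,[(p-1)(\alpha-2)+O(y)].\end{aligned}\tag{4.9}$$
Fix a stopping time $\nu\le t_1$ and work on $\{\nu<\tau,\ \rho_\nu>0\}$.

**Step 1: upper bound.** Let
$$\psi^1=\eta\alpha^{p-1}\rho^{-m}(1+K\rho),\qquad\psi^2=(\sup\eta)(t_2-t)^{1-p}.$$
By (4.9), with $C$ independent of $K$,
$$\frac{\mathcal L\psi^1+\lambda}{\eta\alpha^{p-1}\rho^{-2p}}\le(1+K\rho)\big[(p-1)\alpha+C\rho\big]\le(p-1)\alpha(1+K\rho)^{p'} .$$
The last inequality holds for large $K$, because $(p-1)[(1+K\rho)^{1/(p-1)}-1]\ge\rho\log(1+K)$. Thus $\mathcal L\psi^1+\lambda\le\mathcal N(\psi^1)$. Also $\mathcal L\psi^2\le\mathcal N(\psi^2)$. Since $\mathcal N$ is superadditive, $\psi=\psi^1+\psi^2$ satisfies $\mathcal L\psi+\lambda\le\mathcal N(\psi)$.

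Let $\zeta=t_2\wedge\inf\{t\ge\nu:\rho_t=0\}$. From time $\nu$, let $\tilde Q$ sell at speed $\tilde c=(\psi/\eta)^{1/(p-1)}\tilde Q$. By (4.8),
$$\psi_t\tilde Q_t^p+\int_\nu^t(\eta\tilde c^p+\lambda\tilde Q^p)\,ds$$
is a nonnegative local supermartingale on $[\nu,\zeta)$. It has a finite limit at $\zeta$, whereas $\psi_t\to\infty$. Hence $\tilde Q_\zeta=0$, and $\tilde Q$ pays no fee. Now (4.2) and (4.3) give $R_\nu\le\psi_\nu Q_\nu^p$. By (4.4),
$$r_\nu\le\alpha(1+K\rho_\nu+C\rho_\nu^m)^{1/(p-1)}\le\alpha+C\rho_\nu^\beta .$$
In particular, if $\tau<t_1$ and $\rho_\tau>0$, then $c/Q$ is bounded near $\tau$. This contradicts $Q_\tau=0$. As $t_1$ is arbitrary, the last assertion follows.

**Step 2: lower bound.** If $Q_\nu>q_1$, then $\xi_\nu^{-1}\ge\sqrt{q_1}$ and the bound is trivial for large $C$. Otherwise put
$$\delta=(\alpha Q_\nu/v_-)^{1/2},\qquad u=\frac{Ky}{t_2-t},\qquad\psi=\eta\alpha^{p-1}y^{-m}(1-u),$$
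with a new constant $K\ge1\vee T$. Where $\rho\ge0$ and $u\le1$ we have $y\le Tu/K\le1$. So for large $K$, (4.9) gives
$$\frac{\mathcal L\psi}{\eta\alpha^{p-1}y^{-2p}}\ge(p-1)\alpha(1-u)+2(p-1)u-Cy\ge(p-1)\alpha(1-u)^{p'} .$$
That is, $\mathcal L\psi\ge\mathcal N(\psi)$.

Suppose $u_\nu<1$, and let $\zeta$ be the first time after $\nu$ at which $\rho=0$ or $u=1$. Then $\zeta<t_2$, because $y\ge\delta$. By (4.8), $\psi_tQ_t^p+\int_\nu^t\eta c^p\,ds$ is a bounded submartingale on $[\nu,\zeta]$.

We claim that $\psi_\zeta Q_\zeta^p\le R_\zeta$. This is clear if $u_\zeta=1$ or $Q_\zeta=0$. In the remaining case $\rho_\zeta=0$, and Lemma 4.4(1) and (4.4) give
$$\psi_\zeta Q_\zeta^p\le\eta_\zeta(v_-Q_\zeta/Q_\nu)^{p-1}Q_\zeta\le R_\zeta .$$
It follows that $\psi_\nu Q_\nu^p\le R_\nu$. Hence
$$r_\nu\ge\alpha(1+\delta/\rho_\nu)^{-2}\big((1-u_\nu)^+\big)^{1/(p-1)},$$
which is also true when $u_\nu\ge1$. Since $\delta\le\delta/\rho_\nu\le C/\xi_\nu$ and $u_\nu\le C(\rho_\nu+\delta)$, the lower bound follows. ∎

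**Lemma 4.6.** *Suppose $t_0<T$ and $\mathbb P(\tau<t_0)>0$. For either sign and every small $\delta>0$, there are a stopping time $\nu$ and an event $A\in\mathcal F_\nu$ of positive probability on which*
$$\frac{q_0}{2v_+}\le\nu<t_0,\qquad\frac\delta2<\pm\rho_\nu<\delta,\qquad\frac{\delta^4}2\le Q_\nu\le\delta^4 .$$

*Proof.* Let $q=\delta^4\le q_0/2$ and $\nu=\tau_q+\frac12\min\{q/v_+,(t_0-\tau_q)^+\}$. The bounds on $\nu$ and $Q_\nu$ hold on $\{\tau_q<t_0\}$, which has positive probability.

For $t\le t_0$, the function $\rho(t,\cdot)$ has a zero, and $|\nabla\rho|\ge1/C$ wherever $|\rho|\le1/C$. Following the gradient shows that the open set $\{x:\delta/2<\pm\rho(t,x)<\delta\}$ is nonempty for all small $\delta$, uniformly in $t$. The time $\nu$ is $\mathcal F_{\tau_q}$-measurable. The transition laws of a uniformly elliptic diffusion charge every nonempty open set, so the strong Markov property completes the proof. ∎

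**Proof of Theorem 2.2.** By Lemma 4.5, $V_\tau=G_\tau$ for every minimizer of $I$. So by (4.1) the optimal controls are exactly the minimizers of $I$, and $\tau\ge\tau^*$. Existence and regularity follow from Lemmas 4.1 and 4.2. Put $\mathcal H=\{\tau<T,\ \rho_\tau<0\}$.

**Step 1: hard landing.** On $\mathcal H$, Lemma 4.4(1) gives $c_{\tau-}>0$. For $j>1/q_0$, let $\nu_j=\tau_{1/j}$, so that $\nu_j\uparrow\tau$. Put $\mathcal G=\bigvee_j\mathcal F_{\nu_j}$. Fix a rational $v>0$ and let $\tilde Q^j$ sell at speed $v$ from time $\nu_j$. The variables
$$Z_j=j\big(\Gamma_{\nu_j}(Q)-\Gamma_{\nu_j}(\tilde Q^j)\big)\mathbf 1_{\nu_j<T}$$
are uniformly bounded below, and $\mathbb E_{\nu_j}Z_j\le0$ by (4.2). Apply martingale convergence to $\inf_{j\ge i}Z_j$ and let $i\to\infty$. This gives $\mathbb E[\liminf Z_j\mid\mathcal G]\le0$.

On $\mathcal H\in\mathcal G$ we have $j(\tau-\nu_j)\to1/c_{\tau-}$, and therefore
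$$Z_j\to e(c_{\tau-})-e(v),\qquad e(v):=\frac{\eta_\tau}pv^{p-1}+\frac{k_\tau}v .$$
This limit is $\mathcal G$-measurable, so it is nonpositive. Thus $c_{\tau-}$ minimizes $e$, which is the equation in (H).

**Step 2: soft landing.** Work on $\{\tau<t_1\}\setminus\mathcal H$, where $\rho_\tau=0$. The martingale $\mathbb P_t(\mathcal H)$ is continuous and vanishes at $\tau$. By Lemma 4.4(2), it is at least $\delta_N$ whenever $0<Q_t\le q_N'$ and $\xi_t\le N$. Hence $\xi_t\to+\infty$ as $t\uparrow\tau$. In particular $\rho>0$ on $[t',\tau)$ for some rational $t'<\tau$, and $r_t\to\alpha$ by (4.7).

Put $\Lambda_t=\int_{t'}^t\rho_s^{-2}\,ds$. Since $d\log Q=-r\,d\Lambda$ and $Q_t\to0$, we have $\Lambda_t\to\infty$ and $\log Q_t\sim-\alpha\Lambda_t$. By Itô's formula,
$$d\log\rho=\frac\varsigma\rho\,dB+\Big(b\rho-\frac{\varsigma^2}2\Big)d\Lambda .$$
The martingale term is $o(\Lambda_t)$ by the strong law for continuous local martingales. So $\rho_t^2=e^{-(1+o(1))\Lambda_t}$, and
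$$\tau-t=\int_t^\tau\rho^2\,d\Lambda=e^{-(1+o(1))\Lambda_t}.$$
Together with $c=rQ/\rho^2$, this proves (S).

**Step 3: probabilities.** For small $q_0$, take $\nu=q_0/(2v_+)$. Then $Q_\nu>0$ and $\mathbb P(\rho_\nu<0)>0$, so Lemma 4.4(2) gives $\mathbb P(\tau<t_1)>0$.

Next let $\nu\le t_1$ be a stopping time, and work where $\rho_\nu>0$ and $0<Q_\nu\le q_1$. Let $\zeta$ be the next zero of $\rho$. We have $Y_\nu=\eta_\nu(r_\nu/\xi_\nu^2)^{p-1}$, and $Y_\zeta\ge(\inf\eta)v_-^{p-1}$ on $\{\zeta<\tau\wedge t_1\}$. The supermartingale property of $Y$ and (4.7) give
$$\mathbb P_\nu(\zeta<\tau\wedge t_1)\le C\xi_\nu^{-2(p-1)}.\tag{4.10}$$
With $\nu=0$ this is (2.3) for $q_0\le q_1$. For $q_0>q_1$, (2.3) is trivial.

Finally suppose $\mathbb P(\tau<t_1)>0$, and choose $t_0<t_1$ with $\mathbb P(\tau<t_0)>0$. Lemma 4.6 with the minus sign, followed by Lemma 4.4(2), shows that (H) occurs before $t_1$ with positive probability.

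Now use the plus sign with $\delta$ small. On $A$, Lemma 4.3 with $q=\rho_\nu^2$, $N=1$ and a large fixed $M$ gives $\mathbb P_\nu(\zeta<t_1)\ge1/2$. The right side of (4.10) is less than $1/2$, since $\xi_\nu\ge1/(2\delta)$. So $\nu<\tau\le\zeta<t_1$ with positive probability, and on this event (S) holds. ∎

For Theorem 2.3 we use logarithmic coordinates. Constants may now depend on everything except $\varepsilon$. Where $\rho>0$, put $z=-\log\rho\ge1$, and let $s$ be $\log Q$ plus a constant. Subscripts on functions of $(t,s,z)$ denote derivatives. By (4.5), the drift of $F(t,s,z)$ along the optimal path is $\rho^{-2}\mathcal DF$, where
$$\mathcal DF=\rho^2F_t+\frac{\varsigma^2}2(F_{zz}+F_z)-b\rho F_z-rF_s .$$
Suppose $F=e^{-\kappa s-z/2}\Phi(s,z)$ with $\alpha\Phi_s=\frac12\Phi_{zz}$. Since $\alpha\kappa=1/8$, we have $\frac12(F_{zz}+F_z)=\alpha F_s$. Thus
$$\mathcal DF=(\alpha-r)F_s+O(\rho)\big(|F_z|+|F_{zz}|\big).\tag{4.11}$$

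**Lemma 4.7.** *For small $\varepsilon$, $\mathbb E[\tau\wedge t_1-\tau_\varepsilon\wedge t_1]\le C\Psi(\varepsilon)$.*

*Proof.* We may assume $\varepsilon<q_1\le\min(q_0,1)$. Take $s=\log^+(Q/\varepsilon)$. After $\tau_\varepsilon$ this variable is frozen, so (4.11) then holds with $r$ replaced by $0$.

**Step 1: a barrier in $\{\rho>0\}$.** On $\mathbb R^3$ let $\phi(y)=\exp(-\frac14\sqrt{1+|y|^2})$. This function is integrable and radially decreasing. It satisfies $|\nabla\phi|+|\nabla^2\phi|\le C\phi$ and $\Delta\phi\le\phi/16$. Let $h(s,|y|)$ be its convolution with the centred Gaussian law of covariance $(s/\alpha)\mathrm{Id}$. Then $h$ inherits these properties, and $h\le C(1+s)^{-3/2}$.

The function $\Phi=zh(s,z)$ solves $\alpha\Phi_s=\frac12\Phi_{zz}$. For $z\ge1$, the corresponding $F$ satisfies
$$|F_z|+|F_{zz}|+|F_s|\le CF,\qquad\alpha F_s\le-\tfrac3{32}F,\qquad\frac{F_z}F\le\frac1z-\frac12 .$$
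By (4.11) and the upper bound in (4.7),
$$\mathcal DF\le\big(C\rho^\beta-\tfrac3{32}\mathbf 1_{Q\le\varepsilon}\big)F .$$
Let $w=2-\rho^{\beta/2}\in[1,2]$. The product rule gives
$$\frac{\mathcal D(wF)}F\le\frac\beta2\rho^{\beta/2}\Big(\frac1z-\frac\beta4\Big)+C\rho^\beta-\frac3{32}\mathbf 1_{Q\le\varepsilon}.$$
The sum of the first two terms is negative for small $\rho$, so it is at most $K\rho^2$ everywhere for some $K$. Also $F(0,z)/\rho^2$ is bounded away from zero. Hence $H=e^{-Kt}wF$ has drift at most $-C^{-1}\mathbf 1_{Q\le\varepsilon}$ in $\{\rho>0\}$.

**Step 2: extension across the boundary.** Take a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Define
$$U=\vartheta(\xi)H+N\Psi(\varepsilon)Q^{1/8},$$
where the first term is zero for $\rho\le0$.

We have $e^{-\kappa s}\le(\varepsilon/Q)^\kappa$ and $|\log\varepsilon|\le(1+s)(1+|\log Q|)$. In the layer $\frac12\le\xi\le1$, $\rho$ is comparable to $\sqrt Q$. Since $\kappa<1/8$, it follows that
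$$F\le C\Psi(\varepsilon)\,Q^{1/4-\kappa}(1+|\log Q|)^{5/2}\le C\Psi(\varepsilon)Q^{1/8}$$
in this layer, for $Q\le q_1$. The coefficients of $\mathcal D$ are bounded. So are the derivatives of $\vartheta(\xi)$ in $z$ and $\log Q$. Hence the drift of $\vartheta(\xi)H$ on $\{\xi\le1\}$ is at most $C\Psi(\varepsilon)Q^{-7/8}$.

The second term of $U$ is nonincreasing in time. On $\{\xi\le1\}$, Lemma 4.4(1) shows that its drift is at most $-\frac18Nv_-\Psi(\varepsilon)Q^{-7/8}$. Finally, $\Psi(\varepsilon)Q^{-7/8}\ge1$ when $Q\le\varepsilon$ and $\varepsilon$ is small.

Thus for large $N$, independent of $\varepsilon$, the nonnegative process $U$ has drift at most $-C^{-1}\mathbf 1_{Q\le\varepsilon}$ on $[\tau_{q_1},\tau\wedge t_1)$. At time $\tau_{q_1}$ we have $s=\log(q_1/\varepsilon)$, so $U\le C\Psi(\varepsilon)$. Localization and monotone convergence give the result. ∎

**Lemma 4.8.** *Suppose $t_0<t'<t_1$ and $\mathbb P(\tau<t_0)>0$. There are $\varepsilon_0>0$ and a pair $(\nu,A)$ as in Lemma 4.6 such that, for every $\mathcal F_\nu$-measurable $\varepsilon\in(0,\varepsilon_0]$, on $A$,*
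$$\Psi(\varepsilon)\le C\,\mathbb E_\nu\big[(\rho^+_{\tau_\varepsilon})^2\mathbf 1_{\tau_\varepsilon<t'}\big]\le C'\,\mathbb E_\nu[\tau\wedge t_1-\tau_\varepsilon\wedge t_1].\tag{4.12}$$

*Proof.* **Step 1: a submartingale.** Take $s=s_0+\log(Q/\varepsilon)$ with $s_0\ge1$, and work before $\tau_\varepsilon\wedge t'$ in $\{\rho>0\}$. Use the heat solution $\Phi=zs^{-3/2}e^{-\alpha z^2/(2s)}$. Then
$$\frac{F_z}F=-\frac12+\frac1z-\frac{\alpha z}s,\qquad\frac{F_s}F=-\kappa-\frac3{2s}+\frac{\alpha z^2}{2s^2}\ge-2,$$
and $|F_z|+|F_{zz}|+|F_s|\le Cz^2F$. Treating $r\ge\alpha$ and $r<\alpha$ separately, (4.7) and (4.11) give
$$\mathcal DF\ge-C(z^2\rho^\beta+\xi^{-1})F.\tag{4.13}$$
The product rule reads $\mathcal D(wF)=w\,\mathcal DF+F\mathcal Aw$, where
$$\mathcal Aw=\rho^2w_t+\frac{\varsigma^2}2w_{zz}+\Big[\varsigma^2\Big(\frac1z-\frac{\alpha z}s\Big)-b\rho\Big]w_z-rw_s .$$
We choose
$$w=\frac{t'-t}L-z^{-1/2}-\xi^{-1/2}-N\big(s_0^{-1/4}-s^{-1/4}\big),\qquad L\ge1\vee T .$$
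On $\{w\ge0\}$ we have $w\le1$ and $z,\xi\ge(L/T)^2$. So $\varsigma\to1$ and $r\to\alpha>1$ uniformly on this set as $L\to\infty$.

Note that $\xi^{-1/2}$ is a constant multiple of $e^{z/2+s/4}$. Young's inequality gives $\frac\alpha2z^{-1/2}s^{-1}\le\frac1{16}z^{-5/2}+C_\alpha s^{-5/4}$. Hence, on $\{w\ge0\}$ and for large $L$,
$$\begin{aligned}
\mathcal A\xi^{-1/2}&\le\Big(\frac{\varsigma^2}8+\frac{\varsigma^2}{2z}+C\rho-\frac r4\Big)\xi^{-1/2}\le-\frac18\xi^{-1/2},\\
\mathcal Az^{-1/2}&=\varsigma^2\Big(-\frac18z^{-5/2}+\frac\alpha2z^{-1/2}s^{-1}\Big)+\frac{b\rho}2z^{-3/2}\le-\frac1{32}z^{-5/2}+2C_\alpha s^{-5/4},\\
\mathcal As^{-1/4}&=\frac r4s^{-5/4}\ge\frac14s^{-5/4}.
\end{aligned}$$
Take $N=8C_\alpha$. With (4.13) we obtain
$$\frac{\mathcal D(wF)}F\ge\frac1{32}z^{-5/2}-Cz^2\rho^\beta-\rho^2+\frac18\xi^{-1/2}-C\xi^{-1}.$$
Since $\rho=e^{-z}$, this is nonnegative on $\{w\ge0\}$ once $L$ is large. The choice of $L$ does not depend on $s_0$ or $\varepsilon$.

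**Step 2: stopping.** Put $w_*=(t'-t_0)/(3L)$ and fix $s_0$ with $Ns_0^{-1/4}\le w_*$. Apply Lemma 4.6 with the plus sign, and with $\delta$ so small that $z^{-1/2}+\xi^{-1/2}\le w_*$ at time $\nu$ on $A$. Let $\varepsilon_0=\delta^4/4$. At time $\nu$ on $A$, we have $w\ge w_*$ and $1\le s\le s_0+|\log\varepsilon|$, and $z$ is bounded. So $wF\ge\Psi(\varepsilon)/C$ there.

Let $\zeta$ be the first time after $\nu$ at which $w=0$ or $Q=\varepsilon$. Up to $\zeta$ we have $\rho\ge\sqrt\varepsilon$. Also $\zeta<t'$, since $w$ would be negative at $t'$. By Step 1, $wF$ is a bounded submartingale on $[\nu,\zeta]$. It vanishes at $\zeta$ unless $\zeta=\tau_\varepsilon$, and in that case $wF\le F(s_0,z)\le C\rho^2$. This proves the first inequality of (4.12).

Suppose now that $\tau_\varepsilon<t'$ and $\rho_{\tau_\varepsilon}>0$. By (4.6), for large $C$, $\rho$ stays positive for a further time $\rho_{\tau_\varepsilon}^2/C\le t_1-t'$ with conditional probability at least $1/2$. By Lemma 4.5, liquidation cannot end during that time. This proves the second inequality. ∎

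**Proof of Theorem 2.3.** The upper bound is Lemma 4.7. For the lower bound, choose $t_0<t'<t_1$ with $\mathbb P(\tau<t_0)>0$ and integrate (4.12) over $A$. ∎

**Proof of Corollary 2.4.** Since $c$ is continuous at $0$, $\gamma/\theta\to\bar c-c_0$ almost surely. Part 1 follows from (2.4) and Theorem 2.2.

As $\gamma\le\bar c\theta$, the upper bound in part 2 follows from (2.4) and Lemma 4.7. For the lower bound, take $(\nu,A)$ from Lemma 4.8 and let $\theta$ be small, with $\theta<q_0/(2v_+)$. Then $\gamma\mathbf 1_A$ is $\mathcal F_\nu$-measurable. The event $A\cap\{\gamma\ge(\bar c-c_0)\theta/2\}$ has probability tending to $\mathbb P(A)$. Applying (4.12) on it with $\varepsilon=\gamma$ proves the lower bound. It also gives
$$\mathbb E\big[(\rho^+_{\tau^\theta})^2\mathbf 1_{\tau^\theta<t_1}\big]\ge\Psi(\theta)/C.\tag{4.14}$$

For part 3, optional sampling and $V_\tau=G_\tau$ give
$$\theta(\bar f_\theta+\bar g_\theta)=\mathbb E[(V-G)_{\tau^\theta}]-\mathbb E\int_{\tau^\theta}^\tau\Big(k_t+\frac{\eta_t}p\hat c_t^p+\frac{\lambda_t}p\hat Q_t^p\Big)dt .$$
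On $\{\gamma\le0\}$ the oriented integral is nonpositive. On $\{\gamma>0\}$ it contributes at most $C_1\bar c\theta$ to the expectation, by (4.3). The first term is at least $\Psi(\theta)/C$, by (4.14) and the hypothesis. Since $\theta=o(\Psi(\theta))$, the claim follows. ∎

## 5 Conclusions

Under Assumption 2.1, an optimal liquidation that can end before the horizon ends with positive probability at zero speed on the boundary of an optimal stopping problem. Away from the horizon, the mean time spent on the last $\varepsilon$ shares has an exact order that depends only on the power of the execution cost. Under quadratic separation, this rules out the pair of finite limits required in [4].

Three questions remain open. The lower bound of Theorem 2.3 also bounds $\mathbb E[\tau-\tau_\varepsilon]$, but we have not proved the upper bound for $t_1=T$, where the stopping boundary may be singular. We do not know whether the ratio of the mean time to $\Psi(\varepsilon)$ converges. Finally, our barriers do not cover boundaries with corners or factors with jumps, for which the exponent may be different.
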